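\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beating the Johnson--Lindenstrauss Dimension\\ with a Fixed Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding every $n$-point Euclidean set into $\ell_2^k$ with relative error $\eps\ge n^{-1/2}$ requires dimension of order $m=\eps^{-2}\log(2+\eps^2n)$. For an arbitrary target norm, fixed before the data, Chiclana and Iwen proved a lower bound that is smaller by a factor of $\log(1/\eps)$. We show that this factor can actually be gained. For every $\kappa>0$ and $n^{-1/2}\le\eps\le n^{-1/4-\kappa}$, we construct a single normed space of dimension $O_\kappa(m/\log(1/\eps))$ that contains every $n$-point Euclidean set with relative error $\eps$. This dimension is optimal, and it is smaller than the best Euclidean dimension by a factor of order $\log n$. For separated subsets of the unit sphere, we prove the same sharp bound for all $n^{-1/2}\le\eps\le1/2$. In contrast, when $\eps\ge n^{-0.49}$, dimension $\Omega(\eps^{-2}\log n)$ is necessary both for linear maps into any fixed norm and for arbitrary maps into $\ell_p^k$ with $p\in[1,2]$.
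\end{abstract}

\section{Introduction}\label{sec:intro}

Write $|\cdot|$ for the Euclidean norm. A map $F$ from a finite set $X\subseteq\ell_2$ to a normed space is an \emph{$\eps$-embedding} if
\[
(1-\eps)|x-y|\le\|F(x)-F(y)\|\le(1+\eps)|x-y|\qquad\forall\,x,y\in X.
\]
By the Johnson--Lindenstrauss (JL) lemma \cite{JL}, every $n$-point set has an $\eps$-embedding into a Euclidean space of dimension $O(\eps^{-2}\log n)$. The best possible Euclidean dimension is now known. For $n^{-1/2}\le\eps\le1/2$, it has order
\[
m=m(n,\eps)=\frac{\log(2+\eps^2n)}{\eps^2}
\]
by the work of Larsen and Nelson \cite{LN17}, Alon and Klartag \cite{AK}, and Jain \cite{Jain}.

These results leave open whether Euclidean space is the best target for Euclidean data. Let $K(n,\eps)$ be the least dimension of a normed space into which \emph{every} set of at most $n$ points of $\ell_2$ has an $\eps$-embedding. The norm may depend on $n$ and $\eps$, but not on the set. Chiclana and Iwen \cite[Theorem 1.2]{CI} proved a counting bound, which we state as
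\begin{equation}\label{eq:CI}
K(n,\eps)=\Omega\big(m/\log(1/\eps)\big).
\end{equation}
The logarithm comes from rounding each coordinate to precision $\eps$. For Euclidean targets it can be removed, and one might expect the same for all norms. Our main result shows that it cannot.

\begin{theorem}\label{thm:main}
Let $\kappa\in(0,1/4]$ and $n^{-1/2}\le\eps\le n^{-1/4-\kappa}$. Then
\[
K(n,\eps)=\Theta_\kappa\Big(\frac{\log(2+\eps^2n)}{\eps^2\log(1/\eps)}\Big).
\]
\end{theorem}

For example, one normed space of dimension $O(n/\log n)$ contains every $n$-point Euclidean set with error $n^{-1/2}$, while a Euclidean target needs dimension $\Omega(n)$. At error $n^{-1/3}$, the optimal dimension falls from order $n^{2/3}\log n$ to order $n^{2/3}$. No assumption is made on the geometry or aspect ratio of the set.

For separated subsets of the sphere we obtain the same gain over the whole range of $\eps$, including fixed $\eps$ and $n\to\infty$.

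\begin{theorem}\label{thm:sphere}
Let $r\in(0,1]$ and $n^{-1/2}\le\eps\le1/2$. Consider all sets of at most $n$ unit vectors with pairwise distances at least $r$. The least dimension of a normed space into which all these sets have $\eps$-embeddings is $\Theta_r(m/\log(1/\eps))$.
\end{theorem}

Our maps are nonlinear and our norms are built for the purpose. The next theorem shows that neither linear maps nor the targets studied in \cite{CI} give any gain.

\begin{theorem}\label{thm:lower}
Let $n^{-0.49}\le\eps\le1/2$, and let $Y$ be a $k$-dimensional normed space into which every set of at most $n$ points of $\ell_2$ has an $\eps$-embedding. Then $k=\Omega(\eps^{-2}\log n)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $Y=\ell_p^k$ for some $p\in[1,2]$;
\item[(b)] the embeddings can be taken to be restrictions of linear maps.
\end{enumerate}
\end{theorem}

In particular, the $\ell_2\to\ell_p$ embeddings of \cite[Theorem 1.1]{CI} have optimal dimension up to an absolute constant in this range. We do not determine $K(n,\eps)$ for $\eps\ge n^{-1/4}$. For unrestricted sets and arbitrary norms, that range remains open.

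\subsection{Related Work}

Alon \cite{Alon} proved a Euclidean lower bound that also loses a factor of $\log(1/\eps)$. Larsen and Nelson removed the loss, first for linear maps \cite{LN16} and then for all maps \cite{LN17}. The bound \eqref{eq:CI} adapts their encoding argument. To our knowledge, the best previous upper bound on $K(n,\eps)$ was the Euclidean bound $O(m)$. Allowing the norm to depend on the metric space, as in \cite{Mat}, gives a different problem, to which \eqref{eq:CI} does not apply.

Euclidean data can also be compressed into bits. Kushilevitz, Ostrovsky and Rabani \cite{KOR} and Alon and Klartag \cite{AK} assign $O(\eps^{-2}\log n)$ bits to each of $n$ unit vectors so that inner products can be recovered to within $\eps$. Packing these bits into fewer real coordinates is easy. Our difficulty is that the decoder must be a norm: a convex, homogeneous function of the difference of the two vectors.

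We use several familiar ideas. Prescribing small bumps on a strictly convex body is the classical way to bound the entropy of convex sets from below \cite{Dudley}. Lemma~\ref{lem:spread} is in the spirit of Forster's isotropic position \cite{Forster}. We store sparse vectors as in CountSketch \cite{CCF}, and use random partitions as in \cite{Bartal}. The functions in Lemma~\ref{lem:penalty} are discrete relatives of the width functions of Alberti, Cs\"ornyei and Preiss \cite{ACP}.

\subsection{Our Contribution}

The saving comes from the following statement, which makes each coordinate carry about $\log(1/a)$ bits that a norm can read.

\begin{theorem}\label{thm:code}
There is an absolute constant $a_0>0$ with the following property. Let $0<a\le a_0$, let $\Sigma$ be a finite set with $|\Sigma|\ge n\ge2$, and let $A$ be a symmetric $\Sigma\times\Sigma$ matrix such that all entries of $A-I$ lie in $[-a,a]$. There is a normed space $W$ of dimension
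\begin{equation}\label{eq:codedim}
O\Big(\frac{\log|\Sigma|}{\log(1/a)}+\frac{\log n}{a^2}\Big)
\end{equation}
such that every $T\subseteq\Sigma$ with $|T|\le n$ admits a linear map $R\colon\R^T\to W$ satisfying
\[
\|Rw\|=\big(1+O(a^{3/2})\big)\sqrt{w^{\mathsf T}Aw}
\]
for all $w$ with at most two nonzero entries. If only differences of two standard basis vectors are considered, $W$ can be chosen so that there is no error term.
\end{theorem}

We first apply a JL map of too small a dimension, and then use Theorem~\ref{thm:code} to cancel its errors. The correction has a positive length of its own, so we must make room by shortening distances. For separated points on a sphere, a constant can be subtracted from all distances, and this proves Theorem~\ref{thm:sphere}.

For general sets, nearly collinear points prevent such a subtraction. To handle them, we split off a low-dimensional part of the data, after which each point is correlated with only about $n\eps^2$ others. When $\eps\le n^{-1/4-\kappa}$, this number is much smaller than the target dimension. Each point can then store information about the directions to all these neighbors. We use that information twice: to embed the pairs that have such directions, and to shorten correlated pairs so that the correction cannot expand them.

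\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation and records two standard tools. Section~\ref{sec:tech} proves Theorem~\ref{thm:code} and develops the ingredients needed for general sets. Section~\ref{sec:proofs} constructs the embeddings in Theorems~\ref{thm:main} and~\ref{thm:sphere}. All lower bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n^{-1/2}\le\eps\le1/2$. Since $\log n\le\log(2+\eps^2n)+2\log(1/\eps)$, we have
\begin{equation}\label{eq:logn}
\eps^{-1}\log n=O\big(m/\log(1/\eps)\big).
\end{equation}
It suffices to construct embeddings with error $O(\eps)$, because we may replace $(n,\eps)$ by $(C^2n,\eps/C)$ for an integer $C$. This substitution preserves the ranges in Theorems~\ref{thm:main} and~\ref{thm:sphere}. It also suffices to construct seminorms, since passing to the quotient by the kernel does not increase dimension.

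Standard basis vectors are denoted by $\be_i$. We write $\hat z=z/|z|$ and $t_+=\max\{t,0\}$, and we often use $|\hat z-\hat w|\le2|z-w|/|z|$. An \emph{edge} of $X$ is an ordered pair $e=(x,y)$ of distinct points. Its reverse is $\bar e=(y,x)$, and we set
\[
d_e=|x-y|,\qquad u_e=u_{xy}=\frac{x-y}{d_e},\qquad \partial F(e)=\frac{F(x)-F(y)}{d_e}.
\]
The \emph{depth} of a point in a cube is its distance to the complement of the cube.

We use the JL lemma in the following form. Given at most $N$ vectors, a normalized Gaussian matrix $G$ with at least $C\zeta^{-2}\log N$ rows satisfies $|\ip{Gv}{Gv'}-\ip v{v'}|\le\zeta|v||v'|$ for all pairs of them, with probability at least $1-1/N$. In particular, dimension $O(\zeta^{-2}\log N)$ contains $N$ unit vectors that are \emph{$\zeta$-orthogonal}, meaning that their pairwise inner products lie in $[-\zeta,\zeta]$.

The first tool is the usual random Fr\'echet embedding; see \cite{Mat}.

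\begin{lemma}\label{lem:frechet}
Let $|X|\le n$ and $\Delta\ge2$. There is a $1$-Lipschitz map from $X$ to $\ell_\infty^{O(\Delta\log n)}$ that preserves $|x-y|$ whenever the open ball of radius $|x-y|$ about $x$ contains at most $\Delta$ points of $X$.
\end{lemma}

\begin{proof}
Put each point in a random set $S$ independently with probability $1/\Delta$. With probability at least $1/(4\Delta)$, the set $S$ contains $y$ and misses the ball. In that event, $\operatorname{dist}(\cdot,S)$ preserves $|x-y|$. Take $O(\Delta\log n)$ independent coordinates of this form, using zero when $S$ is empty.
\end{proof}

The second tool is a labeling scheme. For $\eps\ge n^{-0.49}$ it is contained in \cite{KOR,AK}. For the full range we combine a Gaussian estimate from \cite[Section 6]{AK} with \cite[Theorem 1.1]{Jain}, which gives a linear $\eps$-embedding of every $n$-point Euclidean set into Euclidean dimension $O(m)$.

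\begin{lemma}\label{lem:labels}
There are a finite set $\Sigma$ with $\log|\Sigma|=O(m)$ and a symmetric function $B\colon\Sigma^2\to\R$ such that any vectors $x_1,\dots,x_n$ of norm at most $2$ can be given distinct labels $\ell_1,\dots,\ell_n\in\Sigma$ with
\[
B(\ell_i,\ell_j)=\ip{x_i}{x_j}+O(\eps)\qquad\forall\,i,j.
\]
\end{lemma}

\begin{proof}
By rescaling, Jain's theorem and polarization, we may assume that the $x_i$ lie in the unit ball $\mathbb B$ of $\R^t$, where $t=\lceil Cm\rceil$. Take $C$ so large that $t\ge36m$ and $t\ge10\log n$. Let $\mu$ be the Gaussian measure with covariance $I/t$. For $y_1,\dots,y_n\in3\mathbb B$, put
\[
Q=\{w\in2\mathbb B:\ |\ip w{y_j}|\le\eps\text{ for all }j\}.
\]
The Khatri--\v Sid\'ak inequality says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
\[
\mu(Q)\ge\big(1-2\exp(-t\eps^2/18)\big)^n-\exp(-t/2)\ge\exp(-4/\eps^2)-\exp(-t/2)\ge\exp(-t/2).
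\]
By symmetry of $Q$, we get $\mu(x+Q)\ge\exp(-t/2)\mu(Q)\ge\exp(-t)$ for $x\in\mathbb B$. A sample of $\lceil\exp(2t)\rceil$ points therefore misses $x+Q$ with probability at most $\exp(-\exp t)$. There are at most $(9/\eps)^{t(n+1)}$ choices of $x,y_1,\dots,y_n$ from $\eps$-nets of their respective balls. A union bound gives a set $\Sigma_0\subseteq3\mathbb B$, with $\log|\Sigma_0|=O(t)$, such that for all $x\in\mathbb B$ and $y_j\in3\mathbb B$ some $x'\in\Sigma_0$ satisfies $|\ip{x'-x}{y_j}|\le8\eps$ for every $j$.

Replace the $x_i$ by points $x_i'\in\Sigma_0$ one at a time, taking the $y_j$ to be the current values of the other vectors. Each off-diagonal inner product changes by at most $16\eps$. The label $\ell_i$ records $i$, $x_i'$, and $|x_i|^2$ to precision $\eps$.
\end{proof}

\section{Technical Ingredients}\label{sec:tech}

\subsection{Prescribing a quadratic form}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
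Let $k$ be a large constant multiple of the expression in \eqref{eq:codedim}. Choose independent uniform unit vectors $c_{\ell,j}\in\R^k$ for $\ell\in\Sigma$ and $1\le j\le|\Sigma|^9$. With positive probability, both of the following hold.
\begin{enumerate}
\item[(i)] Each vector is at distance at least $a^{1/4}$ from the span of any three others.
\item[(ii)] Given $\ell$ and any $n$ of the vectors with first index different from $\ell$, some $c_{\ell,j}$ has inner product in $[-a,a]$ with all of them.
\end{enumerate}
Indeed, a given quadruple violates (i) with probability $O(\sqrt k\,a^{(k-3)/4})$, and there are at most $|\Sigma|^{40}$ quadruples. In (ii), conditionally on the given vectors, each $j$ succeeds independently with probability at least $1-2n\exp(-ka^2/2)\ge1/2$. Thus (ii) fails with probability at most $|\Sigma|^{10n+1}2^{-|\Sigma|^9}$.

Let $R$ be the linear map with $R\be_{\ell,j}=c_{\ell,j}$. By (i),
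\begin{equation}\label{eq:four}
|Rw|\ge a^{1/4}|w|/2\qquad\text{if $w$ has at most four nonzero entries.}
\end{equation}
Call $(\ell,j)$ and $(\ell',j')$ \emph{compatible} if $\ell\ne\ell'$ and $|\ip{c_{\ell,j}}{c_{\ell',j'}}|\le a$. Let $\mathcal W$ consist of the vectors $w$ with $|Rw|=1$ that are supported on one index or on a compatible pair. These satisfy $|w|\le2$. Define $|w|_A=\sqrt{w^{\mathsf T}Aw}$ by forgetting second indices. Then $|w|_A^2=1+w^{\mathsf T}\Gamma w$, where $\Gamma$ has entries $A_{\ell\ell'}-\ip{c_{\ell,j}}{c_{\ell',j'}}$ on the diagonal and on compatible pairs, and is zero elsewhere. All entries of $\Gamma$ lie in $[-2a,2a]$. For $w,w'\in\mathcal W$ and $s=|Rw-Rw'|$, it follows from \eqref{eq:four} that
\[
\big||w|_A-|w'|_A\big|=O(a|w-w'|)=O(a^{3/4}s).
\]
Consequently,
\begin{equation}\label{eq:bump}
|w|_A\ip{Rw}{Rw'}=|w|_A(1-s^2/2)\le|w'|_A+O(a^{3/4}s)-s^2/4.
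\end{equation}
Define $\|v\|=\sup_{w\in\mathcal W}|w|_A\ip{Rw}v$. This is a seminorm because $\mathcal W=-\mathcal W$. Taking $w=w'$ for the lower bound, and maximizing \eqref{eq:bump} over $s$ for the upper bound, gives
\[
|w'|_A\le\|Rw'\|\le|w'|_A+O(a^{3/2}).
\]
Given $T$, use (ii) to choose pairwise compatible indices $(\ell,j(\ell))$ for $\ell\in T$, and restrict $R$ to them.

For the last assertion, keep in $\mathcal W$ only the normalized differences of two basis vectors. Distinct such $w,w'$ have $|w-w'|\ge1/2$, so $s\ge a^{1/4}/4$. The right side of \eqref{eq:bump} is then at most $|w'|_A$ when $a_0$ is small.
\end{proof}

\subsection{Reduction to spread sets}\label{sec:spread}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:main} and set
\begin{equation}\label{eq:param}
\eta=n^{-\kappa/700},\qquad\sigma=\eta^7,\qquad\tau=\sigma^5,\qquad\delta=\eps/\eta,\qquad\Delta=n\eps^2/\eta^2.
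\end{equation}
We may assume that $n$ is large in terms of $\kappa$, since $\ell_2^n$ handles the remaining cases. Thus every absolute constant and fixed power of $\log n$ that occurs below is smaller than $1/\eta$. The restriction on $\eps$ gives
\begin{equation}\label{eq:room}
\eps\le\sigma^{200},\qquad\Delta\sigma^{-300}\le\eta\eps^{-2}.
\end{equation}
A normed space is \emph{small} if it is independent of $X$ and has dimension $O(\eta\eps^{-2})$. This is negligible compared with $m/\log n$.

A set $X$ with at most $n$ points is \emph{spread} if $0\in X$ and
\begin{equation}\label{eq:spread}
\sum_{z\in X\setminus\{0\}}\ip v{\hat z}^2\le\Delta\qquad\text{for every unit vector }v.
\end{equation}

\begin{lemma}\label{lem:spread}
If every spread set has an $O(\eps)$-embedding into $Y$, then every set of at most $n$ points has an $O(\eps)$-embedding into one space of dimension $\dim Y+O(\eta\eps^{-2})$.
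\end{lemma}

\begin{proof}
Choose a nonempty set $H\subseteq X$ of size $O((n/\Delta)\log n)$ such that, for every $z\in X$, the open ball of radius $\rho(z)=\operatorname{dist}(z,H)$ about $z$ contains at most $\Delta$ points. A random sample has this property. Start with $T$ equal to the orthogonal projection onto $H^\perp$, so that $|Tz|\le\rho(z)$.

Call $z$ active if $|Tz|>\eps\rho(z)$. As long as some unit vector $v$ satisfies
\[
\sum_{z\text{ active}}\ip v{Tz}^2/|Tz|^2>\Delta,
\]
replace $T$ by $(I-\frac12vv^{\mathsf T})T$. This subtracts $\frac34\ip v{Tz}^2$ from $|Tz|^2$. It therefore decreases
\[
\sum_{z\in X\setminus H}\log\max\{|Tz|/\rho(z),\,\eps/2\}\in[-n\log(2/\eps),0]
\]
by at least $3\Delta/8$. The process stops after $O((n/\Delta)\log n)$ steps. At that time $|z|^2=|T_1z|^2+|Tz|^2$ for all $z\in\ell_2$, where $T_1$ is a linear map into a small Euclidean space.

Put $\tilde z=(1-\eps\rho(z)/|Tz|)Tz$ for active $z$, and $\tilde z=0$ otherwise. These points form a spread set. The operation $(v,\theta)\mapsto(1-\theta/|v|)_+v$ is $1$-Lipschitz in each variable, and $\rho$ is $1$-Lipschitz. Hence
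\[
|\tilde x-\tilde y|\le|T(x-y)|+\eps|x-y|.
\]
If $|x-y|\ge\max\{\rho(x),\rho(y)\}$, then also $|\tilde x-\tilde y|\ge|T(x-y)|-2\eps|x-y|$. Let $F$ embed the spread set into $Y$. The map $z\mapsto(T_1z,F(\tilde z))$ into the $\ell_2$-sum is $(1+O(\eps))$-Lipschitz and has error $O(\eps)$ on these pairs. Lemma~\ref{lem:frechet} preserves all remaining pairs in a small space. Take the $\ell_\infty$-sum of the two maps.
\end{proof}

\subsection{Changing a norm direction by direction}

Let $X$ be spread, and let $U$ consist of $0$ and all its edge directions. Set
\[
k_0=\lceil C\log n\rceil,\qquad M=\lceil\sigma^{-160}\rceil,\qquad\lambda=\eps\sigma^{-80}.
\]
Take independent normalized Gaussian matrices $\pi_1,\dots,\pi_M$ with $k_0$ rows and $G_0$ with $\lceil C\delta^{-2}\log n\rceil$ rows. Define
\[
G=\big(\sqrt{1-\lambda}\,G_0,\ \sqrt{\lambda/M}\,\pi_1,\ \dots,\ \sqrt{\lambda/M}\,\pi_M\big),\qquad E(v,v')=\ip v{v'}-\ip{Gv}{Gv'}.
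\]
Apply the JL lemma to $G_0$, to each $\pi_i$, and to $M^{-1/2}(\pi_1,\dots,\pi_M)$. Since $\lambda M^{-1/2}\le\eps$, we can fix the matrices so that
\begin{equation}\label{eq:frame}
\tfrac12|v|\le|\pi_iv|\le2|v|,\qquad|E(v,v')|\le\delta|v||v'|\qquad\forall\,v,v'\in U-U.
\end{equation}
Fix such a choice for each spread set. For edge directions $u,u'$ we then have
\begin{equation}\label{eq:G}
\big||Gu|-1\big|\le\delta,\quad|Gu|=1-\tfrac12E(u,u)+O(\eps),\quad\big||Gu|-|Gu'|\big|\le2\delta|u-u'|.
\end{equation}
The last bound uses $|Gu'|^2-|Gu|^2=E(u-u',u+u')$.

We now sort directions into cells. Fix $g\in\{\sigma^6,\sigma^{11}\}$. Consider the $k_0+1$ cubic grids in $\R^{k_0}$ with side $4(k_0+1)g$ and shifts $4jg(1,\dots,1)$, $0\le j\le k_0$. Each coordinate of a point is at distance less than $2g$ from the walls of at most one grid. Thus every point has depth at least $2g$ in some cube.

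A \emph{cell} is a pair $\alpha=(i,Q)$, where $1\le i\le M$ and $Q$ is an open cube of one of these grids that meets the ball of radius $2$. The collection of cells does not depend on $X$, and it has size $N=\exp(O(\log^2n))$. We write $e\in\alpha$ if $\pi_iu_e$ has depth at least $g$ in $Q$. By \eqref{eq:frame}, edge directions $u,u'$ satisfy
\begin{equation}\label{eq:diam}
\pi_iu,\ \pi_iu'\in Q\quad\Longrightarrow\quad|u-u'|\le g/\eta.
\end{equation}

A nonzero point $z\in X$ \emph{sees} $\alpha=(i,Q)$ if there is $w\in X\setminus\{0,z\}$ with
\[
|\ip{\hat z}{\hat w}|\ge\tau/2\qquad\text{and}\qquad\pi_iu_{zw}\in Q\cup(-Q).
\]
The origin sees no cell. By \eqref{eq:spread}, each point sees at most
\begin{equation}\label{eq:sparse}
4\Delta\tau^{-2}\cdot2M(k_0+1)\le\Delta\sigma^{-171}
\end{equation}
cells. The next proposition allows us to perturb the length of an edge by a function attached to its cell.

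\begin{proposition}\label{prop:perturb}
There is a small space $Z$ with the following property. Let $X$ be spread, and put $L=\eps\sigma^{-57}$. For each cell $\alpha$, let $f_\alpha\colon X\to\R$ be $L$-Lipschitz and vanish at all points that do not see $\alpha$. Then there is $F\colon X\to Z$ such that every edge $e$ satisfies
\[
\min_{\alpha\ni e}\partial f_\alpha(e)-O(\eps)\le\|\partial F(e)\|-|Gu_e|\le\max_{e'\in\{e,\bar e\}}\ \max_{\alpha\ni e'}\partial f_\alpha(e')+O(\eps).
\]
\end{proposition}

\begin{proof}
We first make three choices that do not depend on $X$. Choose $\zeta$-orthogonal unit vectors $h_\alpha$ indexed by the cells, where $\zeta=\Delta^{-1/2}\sigma^{144}$. They fit in a small space by \eqref{eq:room}. Let $r$ be the least even integer larger than $\log_2(n^2N)$, and choose an $r$-wise independent distribution of unbiased signs $\xi=(\xi_\alpha)$ with support $\Xi$ of size at most $(2N)^r$. Polynomials of degree less than $r$ over a binary field provide one. Finally, choose $\frac12$-orthogonal unit vectors $b_\xi$, $\xi\in\Xi$, in dimension $O(\log^4n)$.

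Given $X$ and $(f_\alpha)$, put $\Phi(z)=\sum_\alpha\xi_\alpha f_\alpha(z)h_\alpha$. For an edge $e$ and a cell $\beta$, the sum $\sum_{\alpha\ne\beta}\xi_\alpha\partial f_\alpha(e)\ip{h_\alpha}{h_\beta}$ has at most $2\Delta\sigma^{-171}$ nonzero terms, by \eqref{eq:sparse}. Khintchine's inequality bounds its $L_r$ norm by $L\zeta\sqrt{2r\Delta\sigma^{-171}}\le\eps/2$. By Markov's inequality and a union bound, we can fix $\xi\in\Xi$ so that
\begin{equation}\label{eq:read}
\big|\xi_\beta\ip{h_\beta}{\partial\Phi(e)}-\partial f_\beta(e)\big|\le\eps\qquad\text{for all edges $e$ and all cells $\beta$.}
\end{equation}
Let $\tilde G$ be obtained from $G$ by replacing each $\pi_iz$ with $\tilde\pi_iz=\pi_iz\otimes b_\xi$. Then $|\tilde Gz|=|Gz|$. Our map is $F=(\tilde G,\Phi)$, and its target has dimension $O(\eta\eps^{-2})$.

For an edge $e$ with direction $u$, choose cells $\alpha_i=(i,Q_i)$, $1\le i\le M$, such that $\pi_iu$ has depth at least $2g$ in $Q_i$. Define the functional
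\[
\theta(v,\phi)=\frac{\ip{\tilde Gu}v}{|Gu|}+\frac1M\sum_{i=1}^M\xi_{\alpha_i}\ip{h_{\alpha_i}}\phi.
\]
The seminorm of $Z$ is the supremum of $|\theta|$ over \emph{all} functionals obtained in this way, from all spread sets, families of functions, and edges. The lower bound in the proposition follows from \eqref{eq:read}.

For the upper bound, fix one such $\theta$. Test it on an edge $e'$ of a possibly different set $X'$, and mark all objects belonging to $X'$ with primes. Put $u'=u_{e'}$ and $s=\max_{\alpha\ni e'}\partial f'_\alpha(e')\ge-L$. We have
\begin{align*}
\frac{\ip{\tilde Gu}{\tilde G'u'}}{|Gu|}&=|G'u'|+\frac{(|Gu|-|G'u'|)^2-|\tilde Gu-\tilde G'u'|^2}{2|Gu|}\\
&\le|G'u'|+O(\eps)-\frac{\lambda}{3M}\sum_{i=1}^M|\tilde\pi_iu-\tilde\pi_i'u'|^2.
\end{align*}
We claim that, for each $i$,
\begin{equation}\label{eq:block}
\xi_{\alpha_i}\ip{h_{\alpha_i}}{\partial\Phi'(e')}-\tfrac\lambda3|\tilde\pi_iu-\tilde\pi_i'u'|^2\le s+\eps.
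\end{equation}
If $|\tilde\pi_iu-\tilde\pi_i'u'|\ge g$, then \eqref{eq:read} bounds the left side by $L+\eps-\lambda g^2/3\le-L+\eps$. Otherwise $\xi=\xi'$, since distinct sign vectors give
\[
|\tilde\pi_iu-\tilde\pi_i'u'|^2\ge|\pi_iu|^2+|\pi_i'u'|^2-|\pi_iu||\pi_i'u'|\ge1/4.
\]
It follows that $|\pi_iu-\pi_i'u'|<g$. Thus $e'\in\alpha_i$, and \eqref{eq:read} again gives \eqref{eq:block}. Averaging over $i$ yields $\theta(\partial F'(e'))\le|G'u'|+s+O(\eps)$. Applying this to the reverse of $e'$ as well completes the proof.
\end{proof}

\subsection{Paths with an almost constant direction}

Call an edge $e=(x,y)$ \emph{orthogonal} if $|\ip xy|\le\sigma d_e^2$, and \emph{correlated} otherwise. Since $d_e^2\ge2|x||y|-2|\ip xy|$, a correlated edge has nonzero endpoints and satisfies $|\ip{\hat x}{\hat y}|\ge\sigma$.

In what follows, all functions attached to cells containing no edge are zero. For every other cell $\alpha$, fix the direction $q_\alpha$ of one of its edges, and put
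\[
t_\alpha^+(z)=\ip{q_\alpha}z_+,\qquad t_\alpha^-(z)=\ip{-q_\alpha}z_+.
\]
An orthogonal edge has $|x|,|y|\le2d_e$, $\ip{u_e}x\ge-\sigma d_e$ and $\ip{u_e}y\le\sigma d_e$. By \eqref{eq:diam},
\begin{equation}\label{eq:signs}
t_\alpha^-(x)+t_\alpha^+(y)=O(\sigma d_e)\qquad\text{for every orthogonal edge }e=(x,y)\in\alpha.
\end{equation}

Give a step from $x$ to $y$ cost zero if $(x,y)$ is a correlated edge in $\alpha$, and cost $g^{-5}|x-y|$ otherwise. Let $D_\alpha(z,w)$ be the least cost of a directed path in $X$ from $z$ to $w$. This function is $g^{-5}$-Lipschitz in each variable. The following lemma will verify the vanishing condition in Proposition~\ref{prop:perturb}.

\begin{lemma}\label{lem:path}
Let $\alpha=(i,Q)$, let $z,z'\in X$, and put $\ell=\min\{|z|,|z-z'|\}$. If $D_\alpha(z,z')<\ell/g^2$, then some nonzero $w\in X$ satisfies
\[
|\ip{\hat z}{\hat w}|\ge\sigma/2,\qquad|z-w|\ge\sigma\ell/8,\qquad\pi_iu_{zw}\in Q.
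\]
If $D_\alpha(z',z)<\ell/g^2$, the same holds with $u_{wz}$ in place of $u_{zw}$. In both cases $z$ sees $\alpha$.
\end{lemma}

\begin{proof}
The hypothesis forces $\ell>0$. Follow a cheapest path from $z$, and stop at the first point $w$ with $|z-w|\ge\sigma\ell/8$. The paid steps have total length at most $g^3\ell$. If the last step is paid, then $|z-w|\le|z|/2$, which gives the first inequality. If it is free, it is a correlated edge $(w_0,w)$ with $|\hat w_0-\hat z|\le\sigma/4$, which also gives the first inequality.

Summing the steps and dividing by $|z-w|$, we obtain $u_{zw}=Tv+v'$. Here $T>0$, the vector $v$ is a convex combination of directions of edges in $\alpha$, and $|v'|,|\pi_iv'|=O(g^3/\sigma)$. By \eqref{eq:diam}, we have $1-(g/\eta)^2\le|v|\le1$. Hence $T=1+O(g^2/\eta^2)$, and
\[
|\pi_iu_{zw}-\pi_iv|=O(g^2/\eta^2)<g.
\]
By convexity, $\pi_iv$ has depth at least $g$ in $Q$. Thus $\pi_iu_{zw}\in Q$. For the second assertion, follow the path backwards from $z$.
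\end{proof}

\section{Proof of the Upper Bounds}\label{sec:proofs}

\subsection{Separated subsets of the sphere}

This case uses only Lemma~\ref{lem:labels} and Theorem~\ref{thm:code}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sphere}]
By the JL lemma, we may assume that $\eps$ is small in terms of $r$. Put $\zeta=\eps^{1/5}$, $b=r^2/1000$ and $\gamma=br/6$. Let $\mathcal N$ be a $\zeta$-net of the unit sphere in dimension $t=O(\zeta^{-2}\log n)$, with $|\mathcal N|\le(3/\zeta)^t$. Choose $\zeta$-orthogonal unit vectors $h_p$, $p\in\mathcal N$, and set $f(p)=(p,h_p)$. This uses $O(\eps^{-1}\log n)$ dimensions.

For each pair $p,p'\in\mathcal N$ with $d=|p-p'|\ge r/2$, let $u=(p-p')/d$ and
\[
\theta_{pp'}=\Big((1-b)u,\ \frac{bd-\gamma}2(h_p-h_{p'})\Big).
\]
Define $\|v\|_0=\max|\ip{\theta_{pp'}}v|$ over these pairs. We claim that
\begin{equation}\label{eq:subtract}
\|f(z)-f(z')\|_0=|z-z'|-\gamma+O(\zeta)\qquad\text{if }z,z'\in\mathcal N,\ |z-z'|\ge r/2.
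\end{equation}
The vector $\theta_{zz'}$ attains this value. Let $(p,p')\ne(z,z')$, $d'=|z-z'|$ and $u'=(z-z')/d'$. Up to $O(\zeta)$, the value of $\theta_{pp'}$ on $f(z)-f(z')$ is at most
\[
(1-b)d'\ip u{u'}+\tfrac12bd\cdot\mathbf 1[z=p\text{ or }z'=p'].
\]
If the indicator vanishes or $d'\ge3d/4$, this is at most $(1-b/3)d'\le d'-\gamma$. Otherwise, the inner product of $u-u'$ with the common endpoint has absolute value $(d-d')/2\ge d/8$. Then $\ip u{u'}\le1-d^2/128$, and the expression is at most $d'-d'd^2/128+bd/2\le d'-\gamma$. Reversing $(z,z')$ controls the negative values and proves \eqref{eq:subtract}.

Take $\Sigma$ and $B$ from Lemma~\ref{lem:labels}, and put $a=C_r\zeta$. For distinct $\omega=(p,\ell)$ and $\omega'=(p',\ell')$ in $\mathcal N\times\Sigma$, let $T_{\omega\omega'}$ be the point of $[1-a/3,1+a/3]$ nearest to
\[
\gamma^{-1}\Big(\sqrt{(2-2B(\ell,\ell'))_+}-\|f(p)-f(p')\|_0\Big).
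\]
Set $A_{\omega\omega}=1$ and $A_{\omega\omega'}=1-T_{\omega\omega'}^2$. The last assertion of Theorem~\ref{thm:code} gives a space $W$ in which any $n$ indices can be represented with $\|R(\be_\omega-\be_{\omega'})\|=\sqrt2\,T_{\omega\omega'}$.

Given an $r$-separated set $X$ of unit vectors, the JL lemma provides $p_x\in\mathcal N$ with $|p_x-p_y|=|x-y|+O(\zeta)$. Let $\ell_x$ be the label of $x$, and put $\omega_x=(p_x,\ell_x)$. By \eqref{eq:subtract}, no truncation occurs in $T_{\omega_x\omega_y}$ if $C_r$ is large. Hence the map
\[
F(x)=\big(f(p_x),\ \gamma R\be_{\omega_x}/\sqrt2\big)
\]
into the $\ell_1$-sum satisfies $\|F(x)-F(y)\|=\sqrt{2-2B(\ell_x,\ell_y)}=(1+O_r(\eps))|x-y|$. The dimension is $O_r(m/\log(1/\eps))$ by \eqref{eq:codedim} and \eqref{eq:logn}.
\end{proof}

\subsection{Arbitrary sets}

We return to the parameters \eqref{eq:param} and fix a spread set $X$. An edge $e=(x,y)$ is \emph{short} if $\max\{|x|,|y|\}>2d_e$. A nonzero point $z$ \emph{knows} a unit vector $u$ if some nonzero $w\in X$ satisfies
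\begin{equation}\label{eq:knows}
|\ip{\hat z}{\hat w}|\ge\tau,\qquad|z-w|\ge\tau|z|,\qquad\min_\pm|u_{zw}\pm u|\le\sigma^6/8.
\end{equation}
An edge $e$ is \emph{known} if each of its endpoints $z$ either knows $u_e$ or has $|z|\le\sigma d_e$. It is \emph{generic} if it is neither short nor known. We construct one map for each of these three classes. Each map will be $(1+O(\eps))$-Lipschitz on all of $X$.

\begin{lemma}\label{lem:known}
There is a map $F_1$ from $X$ to a small space such that $\|\partial F_1(e)\|\le1+O(\eps)$ for all edges, and $\|\partial F_1(e)\|\ge1-O(\eps)$ for known edges.
\end{lemma}

\begin{proof}
Use cells with $g=\sigma^6$. Fix $\alpha=(i,Q)$, and omit it from the notation. Let $S$ be the set of points that know the direction of some edge in $\alpha$. Define
\[
\varphi^+(z)=\big(t^+(z)-D(S,z)\big)_+,\qquad\varphi^-(z)=\big(t^-(z)-D(z,S)\big)_+,\qquad\varphi=\varphi^+-\varphi^-.
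\]
Here the cost from or to a set is the minimum over its points, and both functions vanish if $S$ is empty. The function $\varphi$ is $4g^{-5}$-Lipschitz.

Suppose $\varphi^+(z)>0$, so that $D(x,z)<|z|$ for some $x\in S$. If $|x-z|\ge g^2|z|$, then $z$ sees $\alpha$ by Lemma~\ref{lem:path}. Otherwise, let $w$ be the point in \eqref{eq:knows} that places $x$ in $S$. Then $|\ip{\hat z}{\hat w}|\ge\tau/2$ and $|u_{zw}-u_{xw}|\le4g^2/\tau\le g/8$. Thus one of $\pm u_{zw}$ lies within $g/4$ of the direction of an edge in $\alpha$. By \eqref{eq:frame}, its image under $\pi_i$ lies in $Q$, so again $z$ sees $\alpha$. The argument for $\varphi^-$ is the same.

We next bound $\partial\varphi(e)$ for $e=(x,y)\in\alpha$. If $e$ is correlated, then $D(S,y)\le D(S,x)$ and $t^+(x)\ge t^+(y)$. Hence $\varphi^+(x)-\varphi^+(y)\le t^+(x)-t^+(y)$. Similarly, $D(x,S)\le D(y,S)$ gives $\varphi^-(y)-\varphi^-(x)\le t^-(y)-t^-(x)$. Adding these yields $\partial\varphi(e)\le\ip q{u_e}\le1$. If $e$ is orthogonal, then \eqref{eq:signs} gives
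\[
\varphi(x)-\varphi(y)\le t^+(x)+t^-(y)\le(1+O(\sigma))d_e.
\]
Finally, $\varphi(z)=\ip qz$ on $S$, and $|\varphi(z)-\ip qz|\le|z|$ everywhere. Therefore $\partial\varphi(e)\ge1-O(\sigma)$ if $e$ is known.

Apply Proposition~\ref{prop:perturb} with $f_\alpha=(1+\delta-|Gq_\alpha|)\varphi_\alpha$. The coefficient lies in $[0,2\delta]$, so $f_\alpha$ is $L$-Lipschitz. For $e\in\alpha$, \eqref{eq:G} and \eqref{eq:diam} give $|Gu_e|=|Gq_\alpha|+O(\eps)$. Since $\delta\sigma\le\eps$, the resulting map has $\|\partial F(e)\|\le1+\delta+O(\eps)$ for all edges, and $\|\partial F(e)\|\ge1+\delta-O(\eps)$ for known edges. Put $F_1=F/(1+\delta)$.
\end{proof}

The next map shortens correlated edges and leaves generic edges essentially unchanged.

\begin{lemma}\label{lem:penalty}
Every generic edge is orthogonal. Moreover, there is a map $F_2$ from $X$ to a small space such that
\begin{align*}
\|\partial F_2(e)\|&\le|Gu_e|-\eps/(3\sigma)&&\text{if $e$ is correlated,}\\
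\|\partial F_2(e)\|&\le|Gu_e|+O(\eps)&&\text{if $e$ is orthogonal,}\\
\|\partial F_2(e)\|&\ge|Gu_e|-O(\eps)&&\text{if $e$ is generic.}
\end{align*}
\end{lemma}

\begin{proof}
Use cells with $g=\sigma^{11}$. Again omitting $\alpha$, put $\psi=\psi^+-\psi^-$, where
\begin{align*}
\psi^+(z)&=\max_{z'\in X}\big(t^+(z)-t^+(z')-D(z,z')\big),\\
\psi^-(z)&=\max_{z'\in X}\big(t^-(z)-t^-(z')-D(z',z)\big).
\end{align*}
Then $0\le\psi^\pm\le t^\pm$, and $\psi$ is $4g^{-5}$-Lipschitz. Since
\begin{equation}\label{eq:gain}
t^\pm(z)-t^\pm(z')\le\min\{|z|,|z-z'|\},
\end{equation}
Lemma~\ref{lem:path} shows that $\psi$ vanishes at points that do not see $\alpha$. Let $F_2$ be given by Proposition~\ref{prop:perturb} with $f_\alpha=-(\eps/\sigma)\psi_\alpha$.

Let $e=(x,y)\in\alpha$ be correlated. For all $z'$ we have $D(x,z')\le D(y,z')$ and $D(z',y)\le D(z',x)$. Hence
\[
\psi^+(x)-\psi^+(y)\ge t^+(x)-t^+(y),\qquad\psi^-(y)-\psi^-(x)\ge t^-(y)-t^-(x),
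\]
so $\partial\psi(e)\ge\ip q{u_e}\ge1/2$. If instead $e\in\alpha$ is orthogonal, then $\partial\psi(e)\ge-O(\sigma)$ by \eqref{eq:signs}. Both classes are closed under reversal, so the two upper bounds follow.

Now let $e=(x,y)$ be generic. Rescale so that $d_e=1$, and write $u=x-y$. As $e$ is not short, $|x|,|y|\le2$. Also $|\ip xy|<4\tau$, since otherwise each endpoint would know $u$ by means of the other. In particular, $e$ is orthogonal. It remains to show that
\begin{equation}\label{eq:nopenalty}
\psi_\alpha^+(x)\le\sigma\quad\text{and}\quad\psi_\alpha^-(y)\le\sigma\qquad\text{whenever }e\in\alpha,
\end{equation}
because this gives $\partial f_\alpha(e)\ge-2\eps$.

Suppose $\psi_\alpha^+(x)>\sigma$. Then $|x|>\sigma$. By \eqref{eq:gain}, Lemma~\ref{lem:path} applies with $\ell>\sigma$. Together with \eqref{eq:diam}, it gives a point $w$ such that
\[
|\ip{\hat x}{\hat w}|\ge\sigma/2,\qquad\nu:=|x-w|\ge\sigma^2/8,\qquad|u_{xw}-u|\le\rho:=\sigma^{11}/\eta.
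\]
Thus $x$ knows $u$. Since $e$ is not known, $|y|>\sigma$. We will reach a contradiction by showing that $y$ also knows $u$. Write
\[
w=(1-\nu)x+\nu y+v,\qquad|v|\le\nu\rho.
\]
Using $1\le8\nu/\sigma^2$, we obtain
\[
\ip wy\ge\nu\sigma^2-4\tau(1+\nu)-2\nu\rho\ge\nu\sigma^2/2.
\]
It follows that $\nu\sigma^2/4\le|w|\le2+\nu\le17\nu/\sigma^2$, and so $\ip{\hat w}{\hat y}\ge\sigma^4/68\ge\tau$. Furthermore,
\[
\nu\sigma^4/8\le|\ip wx|\le4|1-\nu|+4\tau\nu+2\nu\rho.
\]
This gives $|1-\nu|\ge\nu\sigma^4/64$, and hence $|1-\nu|\ge\sigma^4/128$. Since $w-y=(1-\nu)u+v$, we conclude that
\[
|w-y|\ge\sigma^4/256\ge\tau|y|,\qquad\min_\pm|u_{yw}\pm u|\le128\rho/\sigma^4\le\sigma^6/8.
\]
So $y$ knows $u$, a contradiction. The second inequality in \eqref{eq:nopenalty} follows by exchanging $x$ and $y$ and using the second assertion of Lemma~\ref{lem:path}.
\end{proof}

We now construct the correction. This is the only map whose target is not small.

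\begin{lemma}\label{lem:correction}
Put $\gamma=\eps\eta^{-3}$. There are a normed space of dimension $O_\kappa(m/\log n)$, independent of $X$, and an $O(\eta^{-3})$-Lipschitz map $c$ from $X$ to this space such that
\[
\gamma\|\partial c(e)\|=\gamma+\tfrac12E(u_e,u_e)+O(\eps)\qquad\text{for every orthogonal edge }e.
\]
\end{lemma}

\begin{proof}
Take $\Sigma$ and $B$ from Lemma~\ref{lem:labels}. Define a matrix $\tilde E$ indexed by $\Sigma^2$ whose entry at $((\ell_1,\ell_2),(\ell_1',\ell_2'))$ is $B(\ell_1,\ell_1')-B(\ell_2,\ell_2')$, truncated to $[-\delta,\delta]$. Apply Theorem~\ref{thm:code} to $A=I+\tilde E/\gamma$ with $a=\delta/\gamma=\eta^2$. It gives a space $W$ of dimension $O_\kappa(m/\log n)$.

Partition $\R^{k_0}$ by a randomly shifted cubic grid of side $\eta/(2\sqrt{k_0})$. For nonzero $z\in X$, let $P(z)$ be the cube containing $\pi_1\hat z$, and put
\[
\chi(z)=\min\big\{1,\ \eta^{-3}\cdot(\text{depth of $\pi_1\hat z$ in }P(z))\big\}.
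\]
The probability that $\chi(z)<1$ is at most $4k_0^{3/2}\eta^2\le\eta/2$. We can therefore fix $J=\lceil2100/\kappa\rceil$ shifts such that, for every edge, at least one shift has $\chi=1$ at all its nonzero endpoints.

Consider one shift. For each occupied cube $P$, choose a representative $v_P=\hat z$ with $P(z)=P$. Since $0\in X$, every $\hat z$ is an edge direction, and \eqref{eq:frame} gives $|\hat z-v_{P(z)}|\le\eta$. Label the vectors $v_P$ and, separately, the vectors $Gv_P$. Identify $P$ with its pair of labels. Then
\begin{equation}\label{eq:Etilde}
\tilde E_{P(x)P(y)}=E(v_{P(x)},v_{P(y)})+O(\eps)=E(\hat x,\hat y)+O(\eps)
\end{equation}
for all nonzero $x,y\in X$. The second equality uses \eqref{eq:frame} and $\delta\eta=\eps$. Let $R$ be the map from Theorem~\ref{thm:code} for the occupied cubes, and define
\[
c_0(z)=\chi(z)|z|\,R\be_{P(z)},\qquad c_0(0)=0.
\]
For points in different cubes, the sum of their depths is at most their distance. Hence $\hat z\mapsto\chi(z)\be_{P(z)}$ is $2\eta^{-3}$-Lipschitz into $\ell_1$, and $c_0$ is $O(\eta^{-3})$-Lipschitz.

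Let $e=(x,y)$ be orthogonal, and rescale so that $d_e=1$. Put
\[
w_0=|x|\be_{P(x)}-|y|\be_{P(y)},\qquad w=\chi(x)|x|\be_{P(x)}-\chi(y)|y|\be_{P(y)},
\]
omitting any term that belongs to the origin. Thus $\partial c_0(e)=Rw$. We have $|x|^2+|y|^2=1+O(\sigma)$. If $P(x)=P(y)$, we also have $|x||y|\le2\ip xy\le2\sigma$. In either case, \eqref{eq:Etilde} gives
\[
w_0^{\mathsf T}Aw_0=1+E(u_e,u_e)/\gamma+O(\eta^3).
\]
Writing $s=(1-\chi(x))|x|+(1-\chi(y))|y|$, we also get
\[
w^{\mathsf T}Aw-w_0^{\mathsf T}Aw_0\le O(\sigma)-s^2/2+O(as)\le O(\eta^4).
\]
Since $|E(u_e,u_e)|/\gamma\le\eta^2$ and $a^{3/2}=\eta^3$, Theorem~\ref{thm:code} yields
\[
\|\partial c_0(e)\|\le1+\frac{E(u_e,u_e)}{2\gamma}+O(\eta^3),
\]
with equality up to $O(\eta^3)$ for a shift with $w=w_0$. Let $c$ be the $\ell_\infty$-sum of the maps $c_0$ over the $J$ shifts, and recall that $\gamma\eta^3=\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
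By Lemma~\ref{lem:spread}, we may assume that $X$ is spread. If $|x|>2|x-y|$, every point $z$ in the ball of radius $|x-y|$ about $x$ has $\ip{\hat x}{\hat z}\ge1/2$. By \eqref{eq:spread}, this ball contains at most $4\Delta$ points. Lemma~\ref{lem:frechet} thus gives a $1$-Lipschitz map $F_0$ into a small space that preserves all short edges.

Let $F_3=((1-\gamma)F_2,\gamma c)$, with values in the $\ell_1$-sum of the spaces from Lemmas~\ref{lem:penalty} and~\ref{lem:correction}. For a correlated edge,
\[
\|\partial F_3(e)\|\le1+\eps\eta^{-1}-\tfrac13\eps\eta^{-7}+O(\eps\eta^{-6})\le1.
\]
For an orthogonal edge, \eqref{eq:G} and $\gamma\delta\le\eps$ give
\[
\|\partial F_3(e)\|\le(1-\gamma)\big(1-\tfrac12E(u_e,u_e)\big)+\gamma+\tfrac12E(u_e,u_e)+O(\eps)=1+O(\eps).
\]
For a generic edge, the same computation gives $\|\partial F_3(e)\|\ge1-O(\eps)$.

All of $F_0,F_1,F_3$ are $(1+O(\eps))$-Lipschitz, and each edge is preserved up to relative error $O(\eps)$ by at least one of them. Their $\ell_\infty$-sum is therefore an $O(\eps)$-embedding. Its target is independent of $X$ and has dimension $O_\kappa(m/\log n)=O_\kappa(m/\log(1/\eps))$.
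\end{proof}

\begin{remark}
The exponent $1/4$ comes from \eqref{eq:room}. Each point stores information about roughly $n\eps^2$ neighbors, and this information must fit in fewer than $\eps^{-2}$ coordinates.
\end{remark}

\section{Optimality of the Target Dimension}\label{sec:lower}

We use the sparse vectors of Larsen and Nelson \cite{LN17}. For $\eps>1/200$, all our lower bounds reduce to $k=\Omega(\log n)$, which follows by packing the images of $\be_1,\dots,\be_n$. Assume from now on that $\eps\le1/200$, and put
\[
s=\lfloor(100\eps)^{-2}\rfloor,\qquad h=\lfloor n/2\rfloor,\qquad y_S=s^{-1/2}\sum_{i\in S}\be_i\quad(|S|=s).
\]
For $s\le N\le h$ and $s$-element sets $S_1,\dots,S_h\subseteq\{1,\dots,N\}$, consider
\begin{equation}\label{eq:hard}
X=\{\be_1,\dots,\be_N,z_1,\dots,z_h\},\qquad z_j=(y_{S_j}+\be_{N+j})/\sqrt2.
\end{equation}
These are unit vectors with pairwise distances in $[1,\sqrt2]$. The distance $|\be_i-z_j|$ equals $\sqrt2$ if $i\notin S_j$, and is smaller by at least $1/(2\sqrt s)\ge50\eps$ if $i\in S_j$. After a translation, the image of $X$ under an $\eps$-embedding lies in the ball of radius $2$.

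\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:sphere}]
This is the argument of \cite{CI}, applied to \eqref{eq:hard} with $N=h$. In a fixed $k$-dimensional normed space, all images can be recorded to precision $\eps$ with $O(nk\log(1/\eps))$ bits. These bits determine $S_1,\dots,S_h$. Since $h\log\binom hs\ge hs\log(h/s)=\Omega(nm)$, we obtain $k=\Omega(m/\log(1/\eps))$.
\end{proof}

For Theorem~\ref{thm:lower}, we may assume that $n$ is large. Take $N=\lceil n^{0.99}\rceil$, so that
\begin{equation}\label{eq:entropy}
\log\binom Ns=\Omega(\eps^{-2}\log n),\qquad N\log n=O(n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Embed \eqref{eq:hard}, and record the images of the $\be_i$ to precision $\eps$. This takes $O(nk)$ bits. We record the image $v$ of each $z_j$ more coarsely, using an unbiased telescoping estimator as in \cite{RG}.

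Put $\zeta=\min\{1,c\eps\sqrt{k/\log n}\}$ and $\mu=\zeta k^{-1/p}$, where $c>0$ is a small absolute constant. Let $v_l^{(r)}$ be the coordinate $v_l$ rounded down to a multiple of $2^{-r}\mu$. Choose independent integers $r_l\ge1$ with $\mathbb P\{r_l=r\}=2^{-r}$. For a recorded image $w$ of a basis vector, put $\phi_l(t)=|t-w_l|^p$ and consider
\begin{equation}\label{eq:estimator}
\sum_{l=1}^k\Big(\phi_l(v_l^{(0)})+2^{r_l}\big(\phi_l(v_l^{(r_l)})-\phi_l(v_l^{(r_l-1)})\big)\Big).
\end{equation}
Its expectation is $\|v-w\|_p^p$. The random part of the $l$-th term has absolute value at most $2\mu(|v_l-w_l|+\mu)^{p-1}$. By H\"older's inequality, the squares of these bounds sum to $O(\mu^2k^{2/p-1})=O(\zeta^2/k)$. Hoeffding's inequality shows that, with probability greater than $1/2$, the estimate \eqref{eq:estimator} has error at most $\eps$ for all $N$ choices of $w$. Also $\sum_lr_l\le4k$ with probability at least $1/2$. Fix an outcome with both properties.

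The integer vector $v^{(0)}/\mu$ has $\ell_1$ norm at most $3k/\zeta$, so it takes $O(k\log(2/\zeta))$ bits. The integers $r_l$ and the required binary digits take $O(k)$ more. These data determine \eqref{eq:estimator} for all $N$ choices of $w$. They therefore determine $S_j$, since $t\mapsto t^p$ does not shrink gaps on $[1/2,\infty)$.

Counting and \eqref{eq:entropy} now give $k\log(2/\zeta)=\Omega(\eps^{-2}\log n)$. With $\rho=\eps^{-2}\log n/k$, this says that $\rho=O(\log(2+\rho))$. Hence $\rho=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We use successive decoding, as in the sparse recovery lower bound of Do Ba, Indyk, Price and Woodruff \cite{DIPW}. Let $J=\lceil\log n\rceil$. A sequence $S_1,\dots,S_J$ of $s$-element subsets of $\{1,\dots,N\}$ defines a chain of points
\[
x_j=\sum_{i=j}^J4^{j-i}y_{S_i},\qquad1\le j\le J.
\]
Let $X$ consist of $0,\be_1,\dots,\be_N$ and $\lfloor n/(2J)\rfloor$ arbitrary chains, and let $T$ be a linear $\eps$-embedding of $X$ into $Y$. Record every $T\be_i$, and the vector $Tx_1$ of each chain, to precision $n^{-4}$. This takes $O((N+n/J)k\log n)=O(nk)$ bits.

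Suppose that $Tx_j$ is available to precision $\eps$. Its distances to $0$ and $T\be_i$ determine $\ip{x_j}{\be_i}$ to within $10\eps$, by polarization and the bounds $|x_j|\le4/3$ and $|x_j-\be_i|\le5/3$. This inner product is at least $s^{-1/2}$ if $i\in S_j$, and at most $s^{-1/2}/3$ otherwise. Since $s^{-1/2}\ge100\eps$, we recover $S_j$. We then compute
\[
Tx_{j+1}=4\Big(Tx_j-s^{-1/2}\sum_{i\in S_j}T\be_i\Big).
\]
The accumulated error is $O(4^J\sqrt s\,n^{-4})$, which is less than $\eps$, so the process recovers the whole chain. Thus $O(nk)$ bits determine $\Omega(n)$ arbitrary $s$-element sets. By \eqref{eq:entropy}, $k=\Omega(\eps^{-2}\log n)$.
\end{proof}

\end{document}
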